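\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathsf d}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\INV}{INV}
\title{Sharp precision exponents for Schur decomposition\\ by the unscaled Newton sign iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
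\begin{document}
\maketitle

\begin{abstract}
How few bits does the sign-function method need to compute a Schur decomposition with backward error $\delta$? Colbrook recently proved that a randomised version, based on the unscaled Newton iteration, needs only logarithmically many. At fixed dimension and failure probability, his parameters give about $50\log_2(1/\delta)$ bits. We find the best coefficient that holds in every dimension, under mild conditions on the parameters. In the standard model of rounding errors it is exactly five. Below this value, one rounding error can make the algorithm fail with probability tending to one. With inversion by bidiagonalisation the coefficient is exactly four. No inversion routine with a small right residual can lower it, even in round-to-nearest arithmetic. The reason is that Newton's map brings distant parts of the pseudospectrum together. For suitable random inputs, the third iterate, stored with unit roundoff $u$, does not determine a well-conditioned invariant subspace to accuracy $u^{1/4+\vartheta}$, where $\vartheta>0$ is arbitrary. The upper bounds come from a metric in which Newton's map has Lipschitz constant one.
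\end{abstract}

\section{Introduction}\label{sec:intro}

The matrix sign function turns a line that cuts the spectrum into an invariant subspace, and repeated cuts lead to a Schur form. Colbrook \cite{C} analysed this method in floating-point arithmetic. Given $A\in\C^{n\times n}$ with $\|A\|\le1$ and $0<\delta,p<1/2$, his algorithm returns $Q$ and an upper triangular $T$ such that
\begin{equation}\label{eq:target}
 \|A-QTQ^*\|\le\delta,\qquad \|Q^*Q-I\|\le\delta
\end{equation}
with probability at least $1-p$. It uses $O(n^3\Lambda^2)$ operations and $O(\Lambda)$ mantissa bits, where $\Lambda=\log_2(n/(\delta p))$. This answered Problem~3.3 of \cite{Simons}.

The constant in the precision has a direct meaning. If $\mu\log_2(1/\delta)$ bits are needed, only a fraction $1/\mu$ of the working digits survive in the residual. For fixed $n$ and $p$, the parameters in \cite[Section~5]{C} give $\mu=152/3$. The experiments there use between 1695 and 4694 bits, and the possible saving is left open. Could a finer analysis reach $\mu=1$? We show that it cannot, and we find the value at which it stops.

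We write $\|\cdot\|$ for the spectral norm and $\kappa_2(X)=\|X\|\|X^{-1}\|$. The distance between two subspaces is the norm of the difference of their orthogonal projectors. The symbol $\asymp$ denotes equality up to positive constant factors.

The mantissa length is $b$ and the unit roundoff is $u=2^{-b}$. In the \emph{standard model}, on which the analysis in \cite{C} rests, each real operation may have any relative error of modulus at most $u$. In \emph{round-to-nearest arithmetic}, the errors are those of binary floating point with unbounded exponent. An upper bound is stronger in the first model, and a lower bound is stronger in the second.

Section~\ref{sec:arith} recalls the algorithm. A \emph{schedule} chooses its parameters from $n,\delta,p$. The main ones are the perturbation size $\gamma$, the number $D$ of levels, the resulting finest cell size $h$, the sampling accuracy $\zeta$, and the number $N$ of Newton steps. We call a schedule \emph{regular} if, for fixed $n,p$ and all small $\delta$,
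\begin{equation}\label{eq:regular}
 \gamma,h,\zeta\le\delta,\qquad N\ge\log_2(1/\delta),\qquad N,D\le\log^2(1/\delta),
\end{equation}
and its Gaussian sampler meets the accuracy $\zeta$ whenever it does not abort. The schedule of \cite{C} is regular.

\begin{theorem}\label{thm:five}
Consider the algorithm of \cite{C}, which inverts by Householder QR and back substitution, in the standard model.
\begin{enumerate}
\item[(a)] There is a regular schedule with $O(n^3\Lambda^2)$ operations and
\[
 b=5\log_2(1/\delta)+O(\log(n\Lambda/p))
\]
for which \eqref{eq:target} holds with probability at least $1-p$ whenever $\|A\|\le1$. The constants are universal.
\item[(b)] Fix $p$, an integer $m\ge2$, a number $\mu<5-1/m$, and a regular schedule. If $b\le\mu\log_2(1/\delta)$, there are inputs of order $4m$ and admissible rounding errors for which \eqref{eq:target} fails with probability tending to one as $\delta\to0$. Only one of these errors is nonzero.
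\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:four}
Let the inversion routine in the algorithm be replaced.
\begin{enumerate}
\item[(a)] With inversion by bidiagonalisation, Theorem~\ref{thm:five}(a) holds with $4$ in place of $5$.
\item[(b)] For each $\mu<4$ there is an order $n$ with the following property. Fix $p$, a regular schedule, and any inversion routine that satisfies the residual bound \eqref{eq:residual}. If $b\le\mu\log_2(1/\delta)$, there are inputs of order $n$ for which, in round-to-nearest arithmetic, \eqref{eq:target} fails with probability tending to one as $\delta\to0$.
\end{enumerate}
\end{theorem}

The last assertion follows from a statement about information, which also applies to other iterations. We say that a rational function $g$ \emph{folds} if there are distinct points $z_-,z_+,z_0\in\ii[-1/2,1/2]$ such that
\begin{equation}\label{eq:fold}
 g(z_-)=g(z_+)\ne\infty,\qquad g'(z_\pm)>0,\qquad g\text{ has a simple pole at }z_0.
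\end{equation}
The iterates of Newton's map $f(z)=(z+z^{-1})/2$ satisfy $f^j(\ii\tan\phi)=-\ii\cot(2^j\phi)$ for $j\ge1$. Hence $f^3$ folds, with $z_\pm=\pm\ii\tan(\pi/16)$ and $z_0=0$. So does $\tanh(d\operatorname{artanh}z)$ for every integer $d\ge8$. This covers the second iterate of Halley's method and of each higher principal Pad\'e iteration.

\begin{theorem}\label{thm:barrier}
Let $g$ fold and let $\vartheta>0$. There is an order $n$ and, for each large $b$, a Frobenius ball $\cB\subset\{A\in\C^{n\times n}:\|A\|\le1\}$ with the following properties. The invariant subspace $\cS(A)$ for the left half-plane is Lipschitz on $\cB$, with a constant independent of $b$. Let $A$ be uniform in $\cB$, and let $M=A+F$, where $F$ is independent of $A$ and $\|F\|\le u^{1/4+\vartheta}$. Let $X$ be a matrix of $b$-bit floating-point numbers such that, for a fixed $K$,
\begin{equation}\label{eq:stored}
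 X=g(M)(I+\Delta)+E,\qquad \|\Delta\|,\|E\|\le Ku\|g(M)\|.
\end{equation}
If a subspace $\cU$ is computed from $X$ and from random data that are jointly independent of $A$ and include $F$, then
\[
 \Prob\{\dist(\cU,\cS(A))\le u^{1/4+\vartheta}\}\to0\qquad(b\to\infty).
\]
\end{theorem}

In particular, $X$ may be the correctly rounded value of $g(M)$, and all later work may be exact and unlimited. These lower bounds concern the method. They do not cover algorithms that return to $A$ to refine a subspace, choose scalings adaptively, or store an entry in several words.

\subsection{Folding, large iterates and inversion}
A perturbation of size $\delta$ can leave a resolvent of norm nearly $\delta^{-1}$ on the cut. Put one long Jordan block just to the left of $z_-$ and another just to the right of $z_+$. They are far apart, so their invariant subspaces are well conditioned. After $g$ is applied, they face each other across the imaginary axis. An error that couples them is then multiplied by both resolvents, or by nearly $\delta^{-2}$.

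A third block, at a pole of $g$, makes the iterate and its rounding error larger by $\delta^{-1}$. The subspace therefore moves by about $u\delta^{-3}$, and this must not exceed $\delta$. A fourth block causes cancellation in back substitution and costs one more factor. This accounts for the coefficients four and five.

Section~\ref{sec:sign} bounds the error of the sign iteration, and Section~\ref{sec:upper} proves the two upper bounds. We construct the examples in Section~\ref{sec:fold}. Section~\ref{sec:one} completes the proof of Theorem~\ref{thm:five}, and Section~\ref{sec:info} proves the remaining statements.

\subsection{Relation to earlier work}
The sign-function method is due to Roberts \cite{Roberts}; see \cite[Chapter~5]{HighamF} for an account. Byers, He and Mehrmann \cite{BHM} and Bai and Demmel \cite{BD} studied its rounding errors, and it has long been understood that ill-conditioned iterates can spoil the computed subspace. Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS} combined it with Gaussian regularisation and obtained polylogarithmic precision. We know of no earlier determination of the precision exponent for non-normal inputs.

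The closest lower bound is due to Shah \cite{Shah}. He shows that input rounding forces $\log_2(1/\delta)+\frac12\log_2n-O(1)$ bits for Hermitian diagonalisation, and he attains the coefficient one with a sign iteration. Our examples show how different the non-normal case is for Newton's method.

Several ingredients are borrowed. The averaging identity of Section~\ref{sec:sign} is a form of the hyperbolic and partial-fraction description of sign iterations \cite{KL}. A related monotonicity property is used for the inverse-free iteration in \cite{BDG}. The idea of bounding all remaining Newton steps at once is from \cite{C}, as is that of keeping the full block triangular matrix in the analysis. Byers and Xu \cite{BX} used inversion by bidiagonalisation for the polar decomposition. Koebe's theorem is applied to a rank-one pencil in \cite[Lemma~2.1]{C2}. That Jordan blocks can have very small separation goes back at least to Varah \cite{Varah}.

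\section{Arithmetic and the algorithm}\label{sec:arith}
The algorithm of \cite[Section~7]{C} proceeds as follows.
\begin{enumerate}
\item Form $S=\fl(A+\gamma\widehat G/\sqrt n)$, where $\widehat G$ is a sampled complex Gaussian matrix, and set $\widehat Q=I$. Assign to $S$ the square cell of side eight centred at $\alpha_x+\ii\alpha_y$. The offsets are drawn from $[0,h)$, where $h=8\cdot2^{-D/2}$ and $D$ is even.
\item At each of at most $D$ levels, bisect the cell of each nonscalar diagonal block $C$. Cuts are alternately vertical and horizontal, beginning with $\Re z=\alpha_x$. For a cut at coordinate $c$, let $Y_0$ be $\fl(C-cI)$ or $\fl(-\ii C-cI)$, respectively, and compute
\begin{equation}\label{eq:newton}
 Y_{j+1}=\fl\bigl((Y_j+\INV(Y_j))/2\bigr),\qquad \widetilde P=\fl\bigl((I-Y_N)/2\bigr).
\end{equation}
Round the real part of the trace of $\widetilde P$ to an integer $r$. If the split is nontrivial, take the full QR basis of $\widetilde P\widehat\Omega$, where $\widehat\Omega$ is a fresh Gaussian sample with $r$ columns.
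\item Apply the block diagonal matrix of these bases to $S$ and $\widehat Q$, set the entries below the new diagonal blocks to zero, and assign the half-cells. Return $(\widehat Q,S)$ once all blocks are scalar.
\end{enumerate}
A run aborts with output $(I,0)$ if a sample is rejected, an operation is undefined, a trace is not within $1/3$ of a possible rank, an entry exceeds a threshold set by the schedule, or the levels run out.

Let $q=C_0n^6u$, where $C_0$ is a sufficiently large constant. We use the following results of \cite{C}.
\begin{itemize}
\item Sums and products have normwise error at most $q$ relative to their operands. Householder QR has relative backward error at most $q$, and its computed basis is within $q$ of the exact unitary factor of the perturbed matrix \cite[Lemma~2.1]{C}.
\item Outside an event of probability $p/8$, all sampled entries lie within $\zeta$ of independent standard complex Gaussians of modulus $O(n/p)$. This takes $O(\log(n/(p\zeta)))$ operations per entry and $\log_2(1/\zeta)+O(\log(n/p)+\log\log(1/\zeta))$ bits \cite[Lemma~5.1]{C}.
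\item If $P$ is a projector of rank $r$ and $\Omega$ is an independent Gaussian matrix with $r$ columns, then \cite[Lemma~6.1]{C}
\begin{equation}\label{eq:range}
 \Prob\{\sigma_r(P\Omega)<\varsigma\}\le r^2\varsigma^2.
\end{equation}
If $\sigma_r(P\Omega)\ge\varsigma\ge2\|E\|$, a full QR basis of $P\Omega+E$ is within $O(\|E\|/\varsigma)$ of a unitary matrix whose first $r$ columns span $\range P$ \cite[Section~6]{C}.
\end{itemize}

We distinguish two properties of an inversion routine, each required when $q\kappa_2(Y)\le1/4$:
\begin{align}
 Y\INV(Y)&=I+\Delta, &&\|\Delta\|\le q\kappa_2(Y),\label{eq:residual}\\
 \INV(Y)&=(Y+E_1)^{-1}+E_2, &&\|E_1\|\le q\|Y\|,\quad\|E_2\|\le q\|Y^{-1}\|.\label{eq:mixed}
\end{align}
The QR inverse satisfies \eqref{eq:residual} by \cite[Section~2]{C}. Inversion by bidiagonalisation satisfies \eqref{eq:mixed} \cite{BX}. Indeed, Householder reduction gives $Y+E_1=UBV^*$ with $B$ bidiagonal and $U,V$ unitary. Each nonzero entry of $B^{-1}$ is, up to sign, a quotient of products of entries of $B$, so it is computed with relative error $O(nu)$. Multiplication by the computed $V$ and $U^*$ adds only a forward error. The cost is $O(n^3)$. Property \eqref{eq:mixed} implies \eqref{eq:residual} with $3q$ in place of $q$.

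\section{A metric for the matrix-sign iteration}\label{sec:sign}
Let $X$ have no eigenvalue on the imaginary axis. For real $\theta$, define
\[
 R_\theta(X)=(\cos\theta\,I+\ii\sin\theta\,X)^{-1},\qquad
 \Phi_\theta(X)=(\ii\sin\theta\,I+\cos\theta\,X)R_\theta(X).
\]
For two such matrices, set
\[
 \rho(X)=\max_\theta\|\Phi_\theta(X)\|,\qquad
 \dd(X,Y)=\max_\theta\|\Phi_\theta(X)-\Phi_\theta(Y)\|.
\]
Since $\Phi_0(X)=X$ and $\Phi_{\pi/2}(X)=X^{-1}$, the number $\rho(X)\ge1$ bounds both $\|X\|$ and $\|X^{-1}\|$. Also $\|X-Y\|\le\dd(X,Y)$ and $|\rho(X)-\rho(Y)|\le\dd(X,Y)$. For $\varepsilon\le1$, we have
\begin{equation}\label{eq:rho-res}
 \|X\|\le8,\quad\min_{y\in\R}\sigma_{\min}(X-\ii yI)\ge\varepsilon
 \quad\Longrightarrow\quad\rho(X)\le90/\varepsilon.
\end{equation}
To see this, bound $\|R_\theta(X)\|$ by $10/\varepsilon$, using the resolvent hypothesis when $|\sin\theta|\ge1/10$ and the norm hypothesis otherwise.

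\begin{lemma}[Newton's map is nonexpansive]\label{lem:metric}
Let $X,Y$ have no imaginary eigenvalues, and let $\rho(X)\le\rho$.
\begin{enumerate}
\item[(i)] We have $\rho(f(X))\le\rho(X)$ and $\dd(f(X),f(Y))\le\dd(X,Y)$. Hence $\|\sign X\|\le\rho$ and $\|\sign X-\sign Y\|\le\dd(X,Y)$.
\item[(ii)] If $e=\|E\|+\|\Delta\|\le1/(4\rho)$, the matrices below have no imaginary eigenvalues, and
\[
 \dd(X+E,X)\le6\rho^2e,\qquad \dd\bigl(f(X)+E+X^{-1}\Delta,\,f(X)\bigr)\le6\rho^2e.
\]
\item[(iii)] For every $N\ge0$, $\|f^N(X)-\sign X\|\le6\rho/(\exp(2^N/\rho)-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearing denominators verifies the identities
\begin{align}
 \Phi_{2\theta}(f(X))&=\tfrac12\bigl(\Phi_\theta(X)+\Phi_{\theta+\pi/2}(X)\bigr),\label{eq:average}\\
 R_\theta(X)&=\cos\theta\,I-\ii\sin\theta\,\Phi_\theta(X),\label{eq:R}\\
 R_{2\theta}(f(X))X^{-1}&=\ii\cos\theta\,R_{\theta+\pi/2}(X)-\ii\sin\theta\,R_\theta(X),\label{eq:cancel}\\
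 \Phi_\theta(Y)-\Phi_\theta(X)&=R_\theta(X)(Y-X)R_\theta(Y).\label{eq:difference}
\end{align}
Part (i) follows from \eqref{eq:average} and the convergence of $f^j(X)$ to $\sign X$.

By \eqref{eq:R}, both $R_\theta(X)$ and $R_\theta(f(X))$ have norm at most $\sqrt2\rho$. By \eqref{eq:cancel}, $\|R_\theta(f(X))X^{-1}\|\le2\rho$. Let $(B,E')$ be either $(X,E)$ or $(f(X),E+X^{-1}\Delta)$. In both cases $\|R_\theta(B)E'\|\le2\rho e\le1/2$. A Neumann series shows that $R_\theta(B+E')$ exists for every $\theta$ and has norm at most $2\sqrt2\rho$. Equation~\eqref{eq:difference} now gives (ii).

For (iii), abbreviate $\Phi_\theta(X)$ to $\Phi_\theta$. This function has period $\pi$, and
\[
 \Phi_{\theta+\ii y}=(\Phi_\theta-\tanh y\,I)(I-\tanh y\,\Phi_\theta)^{-1}.
\]
It is therefore analytic and bounded by $3\rho$ for $|y|\le1/(2\rho)$. Its Fourier coefficient at $e^{2\ii l\theta}$ has norm at most $3\rho e^{-|l|/\rho}$. By \eqref{eq:average}, $f^N(X)$ is the mean of $\Phi_\theta$ over the points $\pi j/2^N$, $0\le j<2^N$. This mean is the sum of the coefficients with $2^N\mid l$. Letting $N\to\infty$ identifies the constant coefficient as $\sign X$, and summing the others gives the bound.
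\end{proof}

Identity \eqref{eq:cancel} saves a factor $\rho$. The error $X^{-1}\Delta$ costs no more than an arbitrary error of norm $\|\Delta\|$.

\begin{proposition}[Error of the sign iteration]\label{prop:sign}
Let $\nu=4$ if the inverse satisfies \eqref{eq:residual}, or $\nu=3$ if it satisfies \eqref{eq:mixed}. There is a universal constant $C_1$ with the following property. If $\rho(X)\le\rho$, $\|Y_0-X\|\le q\rho$ and $C_1(N+1)q\rho^\nu\le1$, then the iterates \eqref{eq:newton} exist and
\[
 \dd(Y_j,f^j(X))\le C_1(j+1)q\rho^\nu\qquad(0\le j\le N).
\]
\end{proposition}
\begin{proof}
Lemma~\ref{lem:metric}(ii) gives the case $j=0$. If the bound holds at $j$, then $\rho(Y_j)\le2\rho$ and $\kappa_2(Y_j)\le4\rho^2$. Under \eqref{eq:residual},
\[
 Y_{j+1}=f(Y_j)+E+Y_j^{-1}\Delta,\qquad\|E\|=O(q\rho),\quad\|\Delta\|=O(q\rho^2).
\]
Under \eqref{eq:mixed}, $Y_{j+1}=f(Y_j+E_1)+E$ with $\|E_1\|,\|E\|=O(q\rho)$. For large $C_1$, all the smallness conditions hold, and the lemma gives $\dd(Y_{j+1},f(Y_j))\le C_1q\rho^\nu$ in both cases. Part (i) and the triangle inequality complete the induction.
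\end{proof}

No diagonalisability is needed. Neither exponent can be replaced by a smaller one valid in all dimensions, since the next section would then contradict our lower bounds.

\section{A schedule that attains the bounds}\label{sec:upper}
The case $n=1$ requires only rounding the input, so let $n\ge2$.

\subsection{Resolvents on the cuts}
We need a resolvent bound that is linear in $1/\gamma$ on every cut the algorithm uses. There are too many grid lines for a direct union bound. We first show that only a few of them can matter.

\begin{lemma}[Motion relative to the gaps]\label{lem:koebe}
Suppose every matrix at distance less than $w$ from $B\in\C^{n\times n}$ has simple spectrum. Let $d_i$ be the distance from the eigenvalue $\lambda_i$ of $B$ to the other eigenvalues. Then $d_i\ge w/4$. If $\|F\|<w/(32n)$, each disc $|z-\lambda_i|<d_i/8$ contains exactly one eigenvalue of $B+F$.
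\end{lemma}
\begin{proof}
Let $P_i$ be the spectral projector, and choose unit vectors with $y^*P_ix=\|P_i\|$. For $|t|<w$, the eigenvalues of $B+txy^*$ form holomorphic branches that never meet, and $\lambda_i'(0)=\|P_i\|\ge1$. The characteristic polynomial is affine in $t$. Thus a number that is an eigenvalue for two values of $t$ is a constant branch. It follows that $\lambda_i(t)$ is injective and omits $\lambda_j(0)$ for $j\ne i$. Koebe's quarter theorem gives $w\|P_i\|\le4d_i$.

The stated discs are disjoint. Outside them, $\|(zI-B)^{-1}\|\le\sum_i8\|P_i\|/d_i\le32n/w$. No eigenvalue can leave its disc along $B+tF$, $0\le t\le1$.
\end{proof}

We also use a tube estimate of Basu and Lerario \cite[Theorem~1.1]{BL}. For the zero set of a nonzero real polynomial of degree at most $d$ on $\R^L$, it implies that a uniform point of any ball of radius $R$ lies within $t$ of that set with probability at most $44Ldt/R$.

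A standard Gaussian vector in $\R^L$ is a uniform point of the unit ball multiplied by an independent $\chi_{L+2}$ variable, whose reciprocal has mean at most $L^{-1/2}$. Take $L=2n^2$ and $d=n^2$, and use $\|\cdot\|_F\le\sqrt n\|\cdot\|$. For such a zero set $\mathcal Z\subset\C^{n\times n}$, a fixed $B$, and a standard complex Gaussian matrix $G$, we obtain in the spectral norm
\begin{equation}\label{eq:tube}
 \Prob\{\dist(B+\gamma G/\sqrt n,\mathcal Z)\le t\}\le88n^4t/\gamma.
\end{equation}
The matrices with a multiple eigenvalue lie in the zero set of the real part of the discriminant. Those with an eigenvalue on $\Re z=c$ lie in the zero set of the real polynomial $\det(X\otimes I+I\otimes\overline X-2cI)$. Horizontal lines are handled by rotation. Thus \eqref{eq:tube} applies to all these sets.

\begin{lemma}[Resolvents on active cuts]\label{lem:cuts}
Fix the root square, let $M=A+\gamma G/\sqrt n$, and set
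\[
 w=\frac{p\gamma}{2^{11}n^4},\qquad\varepsilon=\frac{p^3\gamma}{2^{30}n^{11}D}.
\]
With probability at least $1-3p/8$, the following statements hold. The eigenvalues of $M$ are at least $w/8$ apart. If a cell bisected in the first $D$ levels contains two of them, then $\sigma_{\min}(M-zI)>\varepsilon$ on the whole line that bisects it.
\end{lemma}
\begin{proof}
Write $M=B+F$, where $B=A+\gamma_1G_1/\sqrt n$ and $F=\gamma_2G_2/\sqrt n$ are independent, $\gamma_2=pw/(2^8n^2)$, and $\gamma_1^2+\gamma_2^2=\gamma^2$. Then $\gamma_1\ge\gamma/2$. By \eqref{eq:tube} and Markov's inequality, each of the two hypotheses of Lemma~\ref{lem:koebe} fails with probability at most $p/8$. When both hold, the eigenvalues $\lambda_i'$ of $M$ satisfy $|\lambda_i'-\lambda_i|<d_i/8$. Hence $|\lambda_i'-\lambda_j'|\ge\frac34|\lambda_i-\lambda_j|\ge w/8$.

At a given level, the possible cuts are parallel with some spacing $\ell$, and the cells have diameter at most $\sqrt2\ell$. If a cell contains $\lambda_i'$ and $\lambda_j'$, then $d_i<2\ell$. Its cut is therefore within $3\ell/4$ of $\lambda_i$. There are at most two such cuts for each $i$ and each level. This gives a list of at most $2nD$ lines that depends only on $B$. Conditional on $B$, \eqref{eq:tube} bounds the probability that any listed line violates the conclusion by $176n^5D\varepsilon/\gamma_2\le p/8$.
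\end{proof}

\subsection{Parameters and global backward error}
\begin{proof}[Proof of Theorems~\ref{thm:five}(a) and \ref{thm:four}(a)]
Let $\gamma$ be the largest power of two not exceeding $p\delta/(32n)$. Let $D$ be the least even integer with $h\le w/16$, and take offsets in $\{0,h/2\}$. With $\varepsilon$ from Lemma~\ref{lem:cuts} and a large universal constant $C_2$, set
\[
 \rho=\frac{180}{\varepsilon},\quad \eta=\frac{\varepsilon}{100D},\quad
 \tau=\frac{\eta p^2}{C_2n^5},\quad\zeta=\frac\tau\rho,\quad
 N=\Bigl\lceil\log_2\frac{12\rho^2}{\tau}\Bigr\rceil.
\]
Set the magnitude threshold to $\rho^{10}$. Choose the least $b$ that suffices for the sampler, represents the grid, and satisfies
\begin{equation}\label{eq:precision}
 C_1(N+1)q\rho^\nu\le\tau/2.
\end{equation}
Then $D,N=O(\Lambda)$, the schedule is regular, and every run takes $O(n^3\Lambda^2)$ operations. The sampler and grid need at most $2\log_2(1/\delta)+O(\log(n\Lambda/p))$ bits. Thus \eqref{eq:precision} gives $b=(\nu+1)\log_2(1/\delta)+O(\log(n\Lambda/p))$.

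We work on the event that the conclusions of Lemma~\ref{lem:cuts} hold, $\|M-A\|\le\delta/4$, the sampler succeeds, and $\sigma_r(P\Omega)\ge p/(3n^2)$ at each nontrivial split, where $P$ is the exact spectral projector of the stored block. There are fewer than $n$ such splits. Markov's inequality and \eqref{eq:range}, applied conditionally on the past, bound the total failure probability by $6p/8$.

We claim that after $k$ levels there is a unitary $W_k$ such that
\begin{equation}\label{eq:invariant}
 S=W_k^*(M+F_k)W_k,\qquad\|F_k\|\le(k+1)\eta,\qquad\|\widehat Q-W_k\|\le k\eta.
\end{equation}
We also claim that every diagonal block has its spectrum inside its cell, and that $\sigma_{\min}(M-zI)>\varepsilon$ on the boundary of that cell. The sampling and kernel bounds give these statements for $k=0$.

Assume them after $k<D$ levels, and consider a nonscalar block $C$. Since $\|F_k\|\le\varepsilon/2$, the matrices $M$ and $M+F_k$ have the same number of eigenvalues in its cell. Lemma~\ref{lem:cuts} therefore applies to its cut. On that line, the resolvent of $C$ is a diagonal block of the resolvent of $S$, so its norm is at most $2/\varepsilon$. By \eqref{eq:rho-res}, the shifted block $X$ has $\rho(X)\le\rho$. Proposition~\ref{prop:sign} and Lemma~\ref{lem:metric}(iii) give $\|\widetilde P-P\|\le\tau$. The rank is correct and no test aborts the run.

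The QR routine factors $P\Omega+E$ with $\|E\|=O(\tau n^2/p)$. Its computed basis is consequently within $O(\tau n^4/p^2)$ of a unitary matrix that splits $C$ exactly. Let $Z$ be the block diagonal matrix of these exact bases, with identities for unsplit blocks, and set $W_{k+1}=W_kZ$. The matrix $Z^*SZ$ has the new block triangular form, with each block's spectrum in its assigned cell. Setting entries to zero increases the norm of an error by at most $\sqrt n$. Thus the next stored matrix differs from $Z^*SZ$ by $O(\tau n^5/p^2)\le\eta$. The basis update also adds at most $\eta$. This proves \eqref{eq:invariant} for $k+1$.

Every matrix on the segment from $Z^*SZ$ to the next stored matrix is block triangular and is unitarily similar to a matrix within $\varepsilon/2$ of $M$. No eigenvalue meets a cell boundary along this segment, so the remaining claims also persist.

A cell at level $D$ has diameter $\sqrt2h<w/8$, so its block is scalar. At termination, \eqref{eq:invariant} gives $\|Q^*Q-I\|\le3D\eta$ and $\|A-QTQ^*\|\le\delta/4+10D\eta$. Both are below $\delta$.
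\end{proof}

\section{Folded Jordan blocks}\label{sec:fold}
Let $g$ satisfy \eqref{eq:fold}. Fix integers $m\ge2$ and $k\ge1$, and a number $0<\beta\le1$. Let $J$ be the upper triangular nilpotent Jordan block of order $m$. For small $a>0$, put $s=a^m$ and
\begin{equation}\label{eq:example}
 A_a=\diag(A_-,A_+,A_0,A_1),\quad
 A_\pm=\bigl((z_\pm\pm a)I+J/4\bigr)\otimes I_k,\quad A_j=(z_j+a)I+J/4\quad(j=0,1).
\end{equation}
Here $z_1$ is a fourth point of $\ii[-1/2,1/2]$. The block $A_1$ is omitted in Section~\ref{sec:info}. We have $\|A_a\|\le3/4+a$. From now on, asymptotic notation refers to $a\to0$ with $g,m,k,\beta$ and the points $z_j$ fixed.

For $F$ in a fixed small ball, let $P_j(F)$ be the Riesz projector of $A_a+F$ for a fixed small circle about $z_j$. The resolvents on these circles are bounded uniformly in $a$. Hence $V=\sum_jP_j(F)P_j(0)$ is holomorphic and uniformly Lipschitz in $F$, and $V=I+O(\|F\|)$. For $M=A_a+F-cI$, it gives
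\[
 V^{-1}MV=C=\diag(C_-,C_+,C_0,C_1),\qquad C_j=A_j-cI+O(\|F\|).
\]
Let $\cS_0$ be the coordinate subspace of the first block, and put $\cS(M)=V\cS_0$. This subspace is uniformly Lipschitz in $F$ and independent of $c$. We call $M$ \emph{close} if $\|F\|\le a^{m+\beta}$ and $|c|\le a^{1+\beta}$.

\begin{lemma}[Poles and folds]\label{lem:fold}
The following statements hold uniformly for close $M$.
\begin{enumerate}
\item[(i)] The left-half-plane subspace of $M$ is $\cS(M)$, and $\rho(M)=O(1/s)$.
\item[(ii)] If a fixed rational function $\varphi$ has a simple pole at $z_j$, where $j\in\{0,1\}$, then $\varphi(C_j)=s^{-1}(\chi_je_1e_m^*+o(1))$ for a constant $\chi_j\ne0$.
\item[(iii)] For $t\in\C^{k\times k}$, the equation
\begin{equation}\label{eq:sylvester}
 g(C_+)Z-Zg(C_-)=a^{2m-1}\,e_me_1^*\otimes t
\end{equation}
has a unique solution $Z(t)$. It is linear in $t$, holomorphic in $F$, and satisfies $\|Z(t)\|\asymp\|t\|$.
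\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Sigma=\diag(1,a,\ldots,a^{m-1})$. On the first two blocks, we tensor $\Sigma$ and $J$ with $I_k$. Since $\Sigma^{-1}J\Sigma=aJ$ and $\kappa_2(\Sigma)=a^{1-m}$,
\begin{equation}\label{eq:scaled}
 \Sigma^{-1}C_j\Sigma=z_jI+a\bigl(\pm I+J/4+o(1)\bigr),
\end{equation}
with the minus sign only for $C_-$. The Hermitian part of the bracket is definite, with eigenvalues of modulus at least $1/2$. This locates the spectrum, and it bounds the resolvent of $C_j$ on the imaginary axis by $2\kappa_2(\Sigma)/a=2/s$. Part (i) follows from \eqref{eq:rho-res}.

If $\varphi$ has residue $\xi$ at $z_j$, then $\Sigma^{-1}\varphi(C_j)\Sigma=\xi a^{-1}((I+J/4)^{-1}+o(1))$. Undoing the scaling multiplies entry $(i,l)$ by $a^{i-l}$. The entry $(1,m)$ dominates, which proves (ii) with $\chi_j=\xi(-1/4)^{m-1}$.

For (iii), put $g_\pm=g'(z_\pm)$ and $Z=a^{m-1}\Sigma\widetilde Z\Sigma^{-1}$. Expand $g$ using \eqref{eq:scaled}. The constant terms cancel because $g(z_+)=g(z_-)$, and \eqref{eq:sylvester} becomes
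\[
 (\mathcal L+o(1))\widetilde Z=e_me_1^*\otimes t,\qquad
 \mathcal L\widetilde Z=(g_++g_-)\widetilde Z+\tfrac14(g_+J\widetilde Z-g_-\widetilde ZJ).
\]
The operator $\mathcal L$ is a positive multiple of the identity plus a nilpotent operator. In the Neumann series for its inverse, only the term of degree $2m-2$ carries block $(m,1)$ to block $(1,m)$. Therefore $\widetilde Z=O(\|t\|)$ and
\[
 \widetilde Z_{1m}=\binom{2m-2}{m-1}\frac{(-g_+g_-/16)^{m-1}}{(g_++g_-)^{2m-1}}\,t+o(\|t\|).
\]
Finally, $Z_{il}=a^{m-1+i-l}\widetilde Z_{il}$. Thus $Z_{1m}=\widetilde Z_{1m}$, and every other block is $O(a\|t\|)$.
\end{proof}

Let $\cS_t(M)$ be the image under $V$ of the graph of $Z(t)$, regarded as a subspace of the first two blocks. For small $t,t'$, part (iii) gives
\begin{equation}\label{eq:tilt}
 \dist(\cS_t(M),\cS_{t'}(M))\asymp\|t-t'\|.
\end{equation}
At $t=0$ this subspace is $\cS(M)$.

Our inputs will be unitarily similar to matrices near $A_a$. We continue to write all matrices and subspaces in the basis of \eqref{eq:example}, except when we refer to stored entries. An aborted run fails \eqref{eq:target} on these inputs. The next lemma shows that later levels cannot repair the first split.

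\begin{lemma}[The first split]\label{lem:first}
Run the algorithm on $A=A_a+o(1)$ with $\zeta\le\delta$. Suppose the relative errors after the first sign iteration are at most $u'$, where $\delta+Du'=o(1)$. Let $\cU$ be the span of the first $r$ columns of the first computed basis.
\begin{enumerate}
\item[(i)] Suppose the first $\widetilde P$ is within $e=o(1)$ of a projector $P$ of rank $km$ and norm $O(1)$, determined before the range sample. With probability $1-o(1)$, either the run aborts, or $r=km$ and
$\dist(\cU,\range P)=O((e+\delta+u')\log^2(1/a))$.
\item[(ii)] If $\dist(\cU,\cS_0)=o(1)$ and \eqref{eq:target} holds, then $\dist(\cU,\cS(A))=O(\delta+Du')$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), the computed trace is $km+o(1)$. By \eqref{eq:range}, both $\|\Omega\|$ and $1/\sigma_r(P\Omega)$ are at most $\log(1/a)$ with probability $1-o(1)$. The perturbation bound following \eqref{eq:range} gives the claim.

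In (ii), all later changes of basis are block diagonal. The first $km$ columns of $Q$ therefore span a subspace $\cU'$ within $O(Du')$ of $\cU$. This subspace is invariant for $A'=QTQ^{-1}$, and \eqref{eq:target} gives $A'=A+O(\delta)$. Since $\cU'$ tends to $\cS_0$, the eigenvalues of $A'$ on $\cU'$ tend to $z_-$. Comparing dimensions gives $\cU'=\cS(A')$, which is within $O(\delta)$ of $\cS(A)$.
\end{proof}

\section{One rounding error}\label{sec:one}
\begin{proof}[Proof of Theorem~\ref{thm:five}(b)]
Take $g=f^3$, $k=1$, $z_\pm=\pm\ii\tan(\pi/16)$, $z_0=0$ and $z_1=\ii\tan(\pi/8)$. The function $f^2$ has a simple pole at $z_0$ and a simple zero at $z_1$, and $f^2(z_\pm)=\mp\ii$. Choose $\beta\in(0,1)$ with $\mu(m+2\beta)<5m-1+\beta$, and define $a$ by $\delta=a^{m+2\beta}$. Since $u\ge\delta^\mu$,
\begin{equation}\label{eq:room}
 a^{5m-1+\beta}=o(u).
\end{equation}
Let $x_i,y_i,v_i,w_i$, for $1\le i\le m$, be the coordinate vectors of the four blocks, in order. The vectors
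\[
 e_1'=\sqrt{1-s^2}\,y_m+sv_m,\qquad
 e_2'=\tfrac12\bigl(x_1+w_1+w_m+\sqrt{1-s^2}\,v_m-sy_m\bigr)
\]
are orthonormal. The input $A$ is the matrix of $A_a$ in an orthonormal basis that begins with $e_1',e_2'$.

All operations will be exact except one. The first iteration starts from $M=A_a+F-\alpha_xI$. By \eqref{eq:regular}, with probability $1-o(1)$ the run aborts or $\|F\|\le\delta\log(1/a)$. In the latter case $M$ is close, and
\begin{equation}\label{eq:MA}
 \dist(\cS(M),\cS(A))=o(a^{m+\beta}).
\end{equation}

\emph{The error.} The third step inverts $Y=f^2(M)$. Apply Lemma~\ref{lem:fold}(ii) to $f^2$ and $1/f^2$, and use $V=I+o(s)$. This gives
\[
 Ye_1'=\chi_0v_1+f^2(C_+)y_m+o(1),\qquad
 Ye_2'=\frac{\chi_0v_1+o(1)}{2s},\qquad
 (e_2')^*Y^{-1}e_2'=\frac{\chi_1+o(1)}{4s}.
\]
The vector $f^2(C_+)y_m$ is bounded and orthogonal to $v_1$. In the stored coordinates, the triangular QR factor of $Y$ therefore satisfies
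\[
 |r_{11}|=\|Ye_1'\|\asymp1,\qquad |r_{12}|=|(Ye_1')^*Ye_2'|/|r_{11}|\asymp1/s.
\]
Back substitution computes entry $(1,2)$ of the inverse by subtracting the products $r_{1l}(Y^{-1})_{l2}$, $l\ge2$, from a right-hand side and dividing by $r_{11}$. The product with $l=2$ has modulus $\asymp s^{-2}$. Give the larger of its real and imaginary parts the relative error $a^{5m-1+\beta}$. This is admissible by \eqref{eq:room}. No other entry of the inverse depends on entry $(1,2)$, so
\[
 Y_3=g(M)+2\xi e_1'(e_2')^*,\qquad|\xi|\asymp a^{3m-1+\beta}.
\]

\emph{Its effect.} Compare $Y_3$ with
\[
 Y'=V\bigl(g(C)+\xi y_m(x_1+w_1+w_m+v_m)^*\bigr)V^{-1}=Y_3+O(|\xi|s).
\]
We have $\rho(g(M))=O(1/s)$ and $|\xi|/s^2=o(1)$. By Lemma~\ref{lem:metric}, both $Y_3$ and $Y'$ have $\rho=O(1/s)$ and sign equal to $\sign M+o(1)$, which is bounded. A second application of that lemma gives
\[
 \|\sign Y_3-\sign Y'\|=O(|\xi|/s)=O(a^{2m-1+\beta})=o(a^{m+\beta}),
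\]
because $m\ge2$. Put $t=-\xi/a^{2m-1}$. By \eqref{eq:sylvester}, $\cS_t(M)$ is invariant for $Y'$, and the restriction is similar to $g(C_-)$. It is thus the left-half-plane subspace of $Y'$. Let $P=(I-\sign Y_3)/2$. Equations \eqref{eq:tilt} and \eqref{eq:MA} give
\[
 \dist(\range P,\cS(A))\asymp|t|\asymp a^{m+\beta}.
\]

Since $2^N\ge1/\delta=a^{-2\beta}/s$, Lemma~\ref{lem:metric}(iii) shows that $\widetilde P-P$ is smaller than every power of $a$. Apply Lemma~\ref{lem:first} with $u'=0$. With probability $1-o(1)$, the run aborts or $\dist(\cU,\cS(A))\asymp a^{m+\beta}$. Success would make this distance $O(\delta)=O(a^{m+2\beta})$, which is impossible for small $a$.
\end{proof}

\begin{remark}[A random first cut]
Suppose the offsets are instead uniform in $[0,1)$. The proof only needs $\alpha_x\le a^{1+\beta}$, so the failure probability still exceeds $\delta^{2/m}$ for small $\delta$. Take $p=\delta^{2/m}$ with $m$ large. Under the other conditions in \eqref{eq:regular}, no bound $\mu\log_2(1/\delta)+C\log(n\Lambda/p)$ with $\mu<5$ and universal $C$ is possible for this variant either.
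\end{remark}

\begin{remark}[Inverse-free iteration]
After three steps on the Cayley transform of $M$, the iteration of \cite{BDG} holds a pair $(L(g(M)+I),L(g(M)-I))$ for some nonsingular $L$. By \eqref{eq:sylvester}, a normwise relative perturbation of this pair of size $O(a^{3m-1+\beta})$ can move the subspace by a multiple of $a^{m+\beta}\gg\delta$. An analysis that permits arbitrary normwise errors of order $u$ in the pair therefore cannot give a coefficient below three for an unrefined split.
\end{remark}

\section{Information lost in a stored iterate}\label{sec:info}
In round-to-nearest arithmetic we cannot choose the errors. They might cancel, or even carry information about the input. We avoid both difficulties by counting. Repeating the folded blocks $k$ times gives $k^2$ sensitive directions, while the large errors allowed by \eqref{eq:stored} occupy only $O(k)$ directions.

\subsection{Counting subspaces and stored matrices}
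\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Choose $m\ge2$ with $(m+3)/(4m+1)<1/4+\vartheta$. In \eqref{eq:example}, omit $A_1$ and take $\beta=1$ and $k=4m^3$, so that $n=(2k+1)m$. Define $a$ and $\omega$ by
\begin{equation}\label{eq:scales}
 u=a^{4m+1},\qquad\omega=u/s=a^{3m+1}.
\end{equation}
Then $u^{1/4+\vartheta}=o(a^{m+3})$. Let $\cB$ have centre $A_a$ and radius $a^{m+2}$. The Lipschitz property was shown in Section~\ref{sec:fold}.

For close $M$, Lemma~\ref{lem:fold}(ii) gives $g(M)=s^{-1}(\chi_0v_1v_m^*+o(1))$, where the $v_i$ are the coordinate vectors of $A_0$. For the stored coordinates, fix an orthonormal basis in which every entry of $\chi_0v_1v_m^*$ has nonzero real and imaginary parts. A generic basis has this property. All real components of a matrix $X$ satisfying \eqref{eq:stored} then have modulus $\asymp1/s$. They are consequently integer multiples of one power of two of size $\asymp\omega$.

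Condition on the random data, including $F$. Both $X$ and $\cU$ are now functions of $M=A+F$, and $\cU$ depends on $M$ only through $X$. Let $\mathcal G\subset\cB+F$ be the set of $M$ for which $\dist(\cU,\cS(A))\le u^{1/4+\vartheta}$. On this set,
\begin{equation}\label{eq:good}
 \dist(\cU,\cS(M))=o(a^{m+3}).
\end{equation}
We show that $\vol\mathcal G=o(\vol\cB)$, uniformly in the conditioning.

\emph{Many matrices with nearly the same image.} Choose an $a^{m+3}$-separated set $\mathcal T$ in the ball $\|t\|\le a^{m+2}$ of $\C^{k\times k}$, with $|\mathcal T|\ge a^{-2k^2}$. For $\|M-A_a\|<a^{m+1}$ and $t\in\mathcal T$, let $\mathbf Z$ have $Z(t)$ in block $(+,-)$ and zeros elsewhere. Since $\mathbf Z^2=0$, the matrix
\[
 M_t=V(I+\mathbf Z)C(I-\mathbf Z)V^{-1}
\]
is similar to $M$. By Lemma~\ref{lem:fold}(iii),
\begin{equation}\label{eq:family}
 M_t=M+O(a^{m+2}),\qquad\cS(M_t)=\cS_t(M),\qquad g(M_t)=g(M)+O(\omega).
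\end{equation}

\emph{Few stored values.} Fix $M$. If $M_t\in\mathcal G$, its stored matrix has the form $g(M)+g(M)\Delta+O(\omega)$ with $\Delta=O(\omega)$. The blocks $g(C_\pm)$ are bounded. Writing $V_0$ for the $m$ columns of $V$ that belong to $C_0$, we therefore have
\[
 X=g(M)+V_0B+O(\omega),\qquad B\in\C^{m\times n},\quad\|B\|=O(\omega/s).
\]
These matrices are covered by $O(s^{-2mn})$ balls of radius $O(\omega)$, and each ball contains $O(1)$ possible stored values. By \eqref{eq:tilt} and \eqref{eq:good}, distinct $t$ with $M_t\in\mathcal G$ must give distinct stored values. Hence
\begin{equation}\label{eq:count}
 \#\{t\in\mathcal T:M_t\in\mathcal G\}=O(a^{-2m^2n}).
\end{equation}

\emph{From counting to volume.} The map $M\mapsto M_t-M$ is holomorphic and $O(a^{m+2})$ on the ball of radius $a^{m+1}$. By Cauchy's estimate, its Lipschitz constant is $O(a)$ on the ball of half that radius. Let $\cB'$ be the enlargement of $\cB$ by a large fixed factor. The contraction mapping theorem shows that $M\mapsto M_t$ maps $\cB'$ onto a set containing $\cB+F$. This map is $2$-Lipschitz in the Frobenius norm, so
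\[
 \vol\mathcal G\le2^{2n^2}\vol\{M\in\cB':M_t\in\mathcal G\}.
\]
Sum over $t\in\mathcal T$ and use \eqref{eq:count}. We obtain $\vol\mathcal G=O(a^{2k^2-2m^2n})\vol\cB$. The exponent is positive, since $m^2n\le3km^3<k^2$.
\end{proof}

\subsection{Application to the Schur algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:four}(b)]
We may assume $2\le\mu<4$. Define $\vartheta$ by $1/4+2\vartheta=1/\mu$, and take the order $n$ from Theorem~\ref{thm:barrier} for $g=f^3$ and $z_0=0$.

Suppose first that $u>8\delta$. Take $A=xI$, where $x\in(1/2,1)$ is midway between adjacent floating-point numbers. The bounds \eqref{eq:target} would imply $\|T-xI\|\le4\delta<u/2$, which is impossible. We may thus assume $\delta^\mu\le u\le8\delta$. In the notation of \eqref{eq:scales}, we then have $\delta\le u^{1/4+2\vartheta}$ and $N,D=O(\log^2(1/a))$.

Let $A$ be uniform in $\cB$, and set $M=A+F$ with $F=\gamma\widehat G/\sqrt n-\alpha_xI$. With probability $1-o(1)$, the run aborts or $\|F\|\le u^{1/4+\vartheta}$. We work in the latter case, in which $M$ is close and $Y_0=M+O(u)$.

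We check that $X=Y_3$ satisfies \eqref{eq:stored}. Put $X_j=f^j(M)$. We claim that
\begin{equation}\label{eq:form}
 Y_j=X_j+M^{-1}\Delta_j+O(\omega),\qquad\Delta_j=O(\omega)\qquad(j=1,2,3).
\end{equation}
Since $\|M^{-1}\|=O(1/s)$, the residual bound gives $\INV(Y_0)=M^{-1}(I+O(\omega))$. Addition contributes $O(\omega)$, proving the case $j=1$. For $j=1,2$, the functions $1/f^j(z)$ and $1/(zf^j(z))$ are analytic at $0$ and $z_\pm$. Hence $X_j^{-1}$ and $X_j^{-1}M^{-1}$ are bounded, and \eqref{eq:form} gives $Y_j=X_j(I+O(\omega))$. It follows that $\kappa_2(Y_j)=O(1/s)$ and $\INV(Y_j)=X_j^{-1}+O(\omega)$, which proves the next case. Finally, $1/z-8g(z)$ is analytic at the same three points. Thus $M^{-1}=8g(M)+O(1)$, and \eqref{eq:form} implies \eqref{eq:stored} for a fixed $K$.

The first subspace $\cU$ is computed from $Y_3$ and fresh random bits. Theorem~\ref{thm:barrier} shows that $\dist(\cU,\cS(A))>u^{1/4+\vartheta}$ outside an event of probability $o(1)$.

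On the other hand, $Nu\rho(M)^4=O(Na)$ and $2^N\ge1/\delta\ge a^{-3}/s$. Proposition~\ref{prop:sign} and Lemma~\ref{lem:metric}(iii) place $\widetilde P$ within $O(a^{1/2})$ of the bounded projector $(I-\sign M)/2$. By Lemma~\ref{lem:first}, outside another event of probability $o(1)$, success implies
\[
 \dist(\cU,\cS(A))=O(\delta+Du)=o(u^{1/4+\vartheta}).
\]
The success probability, averaged over $\cB$, therefore tends to zero. For each $\delta$, some input in $\cB$ has success probability at most this average.
\end{proof}

\section*{AI declaration}
This paper, including its proofs, was written by an AI system. The proofs have not been formally verified, and no numerical experiments were run.

\end{document}
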